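\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title[Families with a constant Chv\'atal function]{On exponential families with a constant Chv\'atal function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chv\'atal's problem asks how the probability that a binomial random variable is at most its expectation varies with that expectation. We find all the steep natural exponential families on the real line for which this probability does not vary at all. They are the normal families and, up to translation and reflection, the gamma families. Each level in $(0,1)$ thus singles out exactly one steep family, up to increasing affine maps. The level $1/2$ corresponds to a conjecture of Letac, Mattner and Piccioni, and every other level characterizes a gamma family.
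\end{abstract}

\maketitle

\section{Introduction}

Let $P_t(dx)=e^{tx}\mu(dx)/L(t)$, $t\in\Theta$, be a natural exponential family. Here $\mu$ is a measure on $\mathbb R$ not concentrated at one point, and $\Theta\neq\emptyset$ is the interior of the set where its Laplace transform $L$ is finite. Write $m=m(t)$ and $V=V(t)$ for the mean and the variance of $X$ under $P_t$. We call
$$q(t)=P_t(X\le m(t))$$
the \emph{Chv\'atal function} of the family. For the binomial family with $n$ trials, Chv\'atal conjectured that its minimum over the integer means is at the integer nearest to $2n/3$. This was proved by Janson (2021) for large $n$ and by Barabesi, Pratelli and Rigo (2021) for all $n\ge2$. The function has since been examined one family at a time (see Li, Xu and Hu, 2023, and Sun, Hu and Sun, 2023). It is constant for the normal families, by translation invariance, and for the gamma families, by scale invariance. We ask whether it can be constant for any other reason. One case of this question was raised by Letac, Mattner and Piccioni (2018).

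\medskip
\noindent{\bf Conjecture 1} (Letac, Mattner and Piccioni). {\it If $\Theta=\mathbb R$ and $m(t)$ is a median of $P_t$ for every $t$, then the family is normal.}
\medskip

The question has a statistical meaning. Since $X$ is the maximum likelihood estimator of $m$, the function $q$ is constant precisely when this estimator is an exact confidence bound. It is also tied to de Moivre's formula for the mean absolute deviation, whose history is told by Diaconis and Zabell (1991). Indeed, if $P_t$ has a continuous density $f_t$, then
\begin{equation}\label{moivre}
q'(t)=Vf_t(m)-\tfrac12E_t|X-m|.
\end{equation}

The closest results concern a quantile which is a \emph{prescribed} function of $t$. Letac, Mattner and Piccioni (2018) show that the family is normal if $t$ is a median of $P_t$ for all real $t$. Piccioni, Ko{\l}odziejek and Letac (2020) extend this to quantiles of any fixed order. They also obtain the gamma families on the positive half-line when the quantile is a multiple of $-1/t$. These hypotheses are linear in $\mu$ and reduce to Choquet--Deny convolution equations. The mean, however, depends on the unknown $\mu$, and no such reduction is available for it. For other characterizations of the normal family, by means of two-sided $p$-values, see Bar-Lev and Hoessly (2026).

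In this paper we answer the question at every level for steep families. Recall that the family is \emph{steep} if $m(\Theta)$ is the interior $I$ of the convex hull of the support of $\mu$. This holds whenever $\{L<\infty\}$ is open, and in particular if $\Theta=\mathbb R$ (Barndorff-Nielsen, 1978). Let $G_k$ be a gamma variable with shape $k$ and mean $k$.

\begin{thm}\label{main}
Let $\alpha\in(0,1)$. A steep natural exponential family satisfies
\begin{equation}\label{hyp}
P_t(X<m(t))\le\alpha\le P_t(X\le m(t))\qquad\text{for all }t\in\Theta
\end{equation}
if and only if one of the following holds:
\begin{itemize}
\item[(i)] $\alpha=1/2$ and it is a normal family with fixed variance;
\item[(ii)] $\alpha>1/2$ and it is a translate of the gamma family whose shape $k$ is the unique solution of $P(G_k\le k)=\alpha$;
\item[(iii)] $\alpha<1/2$ and the laws of $-X$ are as in {\rm(ii)}, with $1-\alpha$ in place of $\alpha$.
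\end{itemize}
\end{thm}

\begin{cor}\label{cor}
For a steep natural exponential family, the following are equivalent:
\begin{itemize}
\item[(a)] for some $n\ge1$, the mean $\bar X_n$ of $n$ independent observations is such that $P_t(\bar X_n\le m(t))$ does not depend on $t$;
\item[(b)] each $P_t$ has a density $f_t$, continuous on $I$, and $E_t|X-m|=2Vf_t(m)$;
\item[(c)] the family is normal or, up to translation and reflection, gamma.
\end{itemize}
\end{cor}

Our proof uses neither Edgeworth expansions nor convolution equations. We cut $P_t$ at its mean and rescale the two halves. As $t$ varies, they solve the same renewal equation, one forwards and the other backwards in time. We measure the distance of each half from the corresponding half of a normal or gamma law, and we show that a weighted difference of the two distances is monotone in $t$. The use of entropies for renewal equations is in the spirit of Michel, Mischler and Perthame (2005). Adding dissipation inequalities for two coupled systems is a standard device of control theory (Willems, 1972).

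\section{Notations and Preliminaries}

Throughout this section the family is steep and satisfies \eqref{hyp}. Put $\beta=1-\alpha$ and
$$\rho(t)=E_t(m-X)^+=E_t(X-m)^+,$$
and let $r(t)$ be a primitive of $\rho$. The letters $c$ and $K$ denote positive constants which do not depend on $t$ and may change from line to line.

\begin{lem}\label{reg}
There is $\varepsilon>0$ such that $E_t\exp(\varepsilon|X-m|/\rho)\le K$. The function $r$ maps $\Theta$ onto $\mathbb R$. Each $P_t$ has a density $f_t$, which is positive and smooth on $I$, and $Vf_t(m)=\rho$.
\end{lem}

\begin{proof}
For the first claim we may assume $t=0$, $m(0)=0$ and $\rho(0)=1$. Let $y=2/\beta$. If $m(u)=y$, then $u>0$ and $E_0e^{uX}\le e^{uy}$, so that \eqref{hyp} and Markov's inequality give
$$\alpha e^{uy}\ge E_0[e^{uX};X<y]\ge1-\beta/2-u.$$
Hence $u>\varepsilon$ for some $\varepsilon>0$ depending only on $\alpha$. Thus $m<y$ on $\Theta\cap[0,\varepsilon]$. If $\varepsilon\notin\Theta$, steepness makes the support bounded above, and then $\sup\Theta=\infty$, a contradiction. So $\varepsilon\in\Theta$ and $E_0e^{\varepsilon X}\le e^{\varepsilon y}$. The other tail is symmetric. Note that we also obtained $t\pm\varepsilon/\rho(t)\in\Theta$.

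Next we argue as in Letac, Mattner and Piccioni (2018, Lemma 1). For $t<u$,
$$P_t(m(t)<X<m(u))\le P_t(X<m(u))-P_u(X<m(u))=O(u-t)$$
locally uniformly. Hence $\mu$ has no atom in $I$, and equalities hold in \eqref{hyp}. It follows that, as $u\to t$,
$$P_t(X\le m(u))-\alpha=P_t(X\le m(u))-P_u(X\le m(u))=(u-t)(\rho(t)+o(1)).$$
Since $m'=V$, the measure $\mu$ has a continuous positive density on $I$, determined by $Vf_t(m)=\rho$. If this density is $C^j$, then $\rho$ is $C^{j+1}$, and so both are smooth.

Differentiation gives
\begin{equation}\label{rho}
\rho'=\alpha V-E_t[(m-X)^2;X<m].
\end{equation}
Therefore $|\rho'|\le K\rho^2$, and $1/\rho$ is Lipschitz. This shows that $r$ diverges at an infinite end of $\Theta$. At a finite end $t_1$, the same follows from $\rho(t)\ge\varepsilon/|t-t_1|$.

Finally, for $x\le m$,
$$\frac{d}{dt}P_t(X\le x)=-E_t[m-X;X\le x]\le-\frac\rho\alpha P_t(X\le x).$$
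An atom at $\inf I$ would thus have $P_t$-mass at most $e^{-(r(t)-r(u))/\alpha}$ for all $u<t$. Hence there is no such atom, and likewise at $\sup I$.
\end{proof}

\subsection*{The two halves}
The \emph{lower half} of $P_t$ is the conditional law of $\alpha(m-X)/\rho$ given $X<m$. It has mean $1$. We denote its density by $p$ and its second moment by $C$. Its time is $s=r/\alpha\in\mathbb R$, and a dot stands for $d/ds$. Put $v=\alpha^2V/\rho^2$ and $\lambda=\dot\rho/\rho$. By Lemma \ref{reg} and \eqref{rho},
$$p(0)=1/v,\qquad\lambda=v-C,$$
and $v$, $1/v$, $\lambda$ and each moment of $p$ are bounded functions of $s$.

A fixed $x\in I$ enters the lower half when $m=x$. From then on, its position $z=\alpha(m-x)/\rho$ and the tail mass $w=\int_z^\infty p$ satisfy
\begin{equation}\label{char}
\dot z=v-\lambda z,\qquad\frac d{ds}\log p(z)=\lambda-z,\qquad\dot w=-\int_z^\infty yp(y)\,dy,
\end{equation}
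starting from $z=0$, $p(z)=1/v$ and $w=1$. Since $\dot w\le-\max(1,z)w$, both the time elapsed since entry and the integral of $z$ over that time are at most $\log(1/w)$. Together with Lemma \ref{reg}, this yields
\begin{equation}\label{dom}
z+|\log p(z)|\le K\log(e/w).
\end{equation}
Mass enters at $0$ at rate $1$ and disappears at rate $z$. Hence, if $\dot G$ is the derivative of a function $G(s,z)$ along \eqref{char},
\begin{equation}\label{euler}
\frac d{ds}\int Gp\,dz=G(s,0)+\int(\dot G-zG)p\,dz.
\end{equation}
In particular all the moments of $p$ are Lipschitz in $s$, and
\begin{equation}\label{Cdot}
\dot C=2C-2\lambda(C-1)-\int z^3p\,dz.
\end{equation}

The \emph{upper half} is the lower half for $-X$. Thus $\beta$ replaces $\alpha$, and its time is $s=-r/\beta$. A dot always refers to the time of the half in question. When both halves occur, the subscript $-$ marks the lower one and $+$ the upper one. They are coupled by
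\begin{equation}\label{couple}
\frac{v_-}{\alpha^2}=\frac{v_+}{\beta^2}=\frac{C_-}\alpha+\frac{C_+}\beta,\qquad\frac{\lambda_-}\alpha=-\frac{\lambda_+}\beta.
\end{equation}

\subsection*{The reference laws}
For $a\in\mathbb R$, with the usual limits understood at $a=0$, let
$$\sigma=\sigma(a)=\int_0^\infty\exp\Big(-\frac{e^{-au}-1+au}{a^2}\Big)du,\qquad v_*=\sigma^2,\qquad\lambda_*=\sigma a.$$
On the interval of those $z\ge0$ where $\tau(z)=v_*-\lambda_*z$ is positive, define
$$n_*(\sigma x)=(1-ax)^{1/a^2}e^{x/a},\qquad p_*=n_*/\tau.$$
Then $p_*$ is a probability density, as the substitution $1-ax=e^{-au}$ shows, and
$$n_*'=-zp_*,\qquad(1/p_*)'=(z-\lambda_*)/n_*.$$
If $Z$ has density $p_*$, it follows that $n_*(z)=E[Z;Z>z]$, $EZ=1$ and
$$C_*:=EZ^2=v_*-\lambda_*=\sigma(\sigma-a).$$

\begin{lem}\label{sig}
The function $\sigma$ is strictly increasing, with $\sigma(-1)=1$ and $\sigma(0)=\sqrt{\pi/2}$. Moreover, $\sigma(a)\le1.254+0.49a$ for $0\le a\le1$.
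\end{lem}

\begin{proof}
The fraction in the definition of $\sigma$ equals $\int_0^u(u-y)e^{-ay}dy$, which decreases in $a$. The two values are immediate. For $y\ge0$, define $u(y)\ge0$ by $e^{-u}-1+u=y^2/2$, and put $\psi=u'$. Then $\sigma(a)=\int_0^\infty\psi(ay)e^{-y^2/2}dy$ for $a\ge0$, and
$$y\psi'=\psi\{1-\psi(\psi-y)\},\qquad\psi(y)=1+y/3+y^2/12+O(y^3).$$
The polynomial $R=1+y/3+y^2/8$ satisfies
$$yR'-R\{1-R(R-y)\}=y^2\Big\{\frac5{36}-\frac y{24}+R\Big(\frac y8-\frac16\Big)^2\Big\}>0\qquad(y>0).$$
This is clear for $y\le10/3$, while for $y>10/3$ the last term in braces is at least $y/16$. Since $\psi<R$ for small $y>0$, the two graphs cannot meet later. Hence $\sigma(a)\le\sqrt{\pi/2}\,(1+a^2/8)+a/3$, which gives the bound.
\end{proof}

For the gamma family with shape $k=\delta^{-2}$, where $\delta>0$, the lower and upper halves have density $p_*$ with $a=\delta$ and $a=-\delta$ respectively. For a normal family the same holds with $\delta=0$. In these families $v=v_*$ and $\lambda=\lambda_*$. By \eqref{couple}, their level is therefore given by
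\begin{equation}\label{level}
\alpha/\beta=\sigma_-/\sigma_+,\qquad\text{where }\sigma_-=\sigma(\delta),\quad\sigma_+=\sigma(-\delta).
\end{equation}
This ratio increases strictly and continuously from $1$ to $\infty$, by Lemma \ref{sig} and because $\sigma(\delta)>\delta$.

We now return to the unknown family. We assume $\alpha\ge1/2$, let $\delta\ge0$ be the unique solution of \eqref{level}, and compare each half with its reference. Put
$$\xi=v/v_*,\qquad b=C/C_*,\qquad h=1-1/\xi,\qquad N=(\xi-1)^2/\xi.$$
By \eqref{couple} and \eqref{level}, $\xi$ is the same for the two halves, and
\begin{equation}\label{loop}
b_+-\xi=\vartheta(\xi-b_-),\qquad\text{where }\vartheta=\frac{\sigma_--\delta}{\sigma_++\delta}>0.
\end{equation}

For either half, let $g$ be the increasing map such that $g(Z)$ has density $p$. From now on $E$ denotes integration against $p_*$, and an integral without limits is taken in $dz$. Define
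$$H(z)=P(Z>z),\qquad n(z)=E[g;Z>z],\qquad\Delta=n-n_*,\qquad\Gamma=n_*-H,$$
$$\eta(z)=g(z)-z,\qquad D=E\eta^2.$$
Then $E\eta=0$, $n\ge H$, $g(0)=0$ and $g'(0)=\xi$. From \eqref{char} we get
\begin{equation}\label{gdot}
\dot g=v-\lambda g-ng'/p_*.
\end{equation}
For $F(z,g)=\eta^2$ or $F(z,g)=\eta^2/g$, an integration by parts then gives
\begin{equation}\label{lagr}
\frac d{ds}EF=E[(v-\lambda g)F_g-gF]+\int nF_z.
\end{equation}

These computations, and those below, are justified as follows. The ratio $H/p_*$ is bounded. Moreover, \eqref{dom} applied to $p$ and $p_*$ gives
\begin{equation}\label{dom2}
z+g+|\log g'|\le K\log(e/H),\quad n+n_*\le KH\log(e/H),\quad g\ge c\min(z,1).
\end{equation}
We may thus work on a compact range of $z$ (of $x$, in the case of \eqref{euler}), integrate in time, and remove the truncation by dominated convergence. The boundary terms at the far end vanish. For the same reason, the four functionals in Lemmas \ref{L1}--\ref{U2} are bounded and locally absolutely continuous in $s$.

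We shall use the relations
\begin{equation}\label{hardy}
2\int\Delta\eta=\int\frac{z-\lambda_*}{n_*}\Delta^2,\qquad\int\frac{\Delta^2}\Gamma\le D.
\end{equation}
The first follows from $\Delta'=-\eta p_*$. The second is dual to a variance bound of Cacoullos and Papathanasiou (1985). Namely, the kernel $\Cov(1_{Z>z},1_{Z>y})$ is nonnegative and its integral in $y$ is $\Gamma(z)$, whence $\Var\psi(Z)\le\int\Gamma\psi'^2$. It remains to apply the Cauchy--Schwarz inequality to $\Cov(\eta,\psi)=\int\Delta\psi'$, taking $\psi'=\Delta/\Gamma$ on a compact interval and $0$ elsewhere.

Lastly, the function $\Phi(x)=x-1-\log x$ satisfies $\Phi(b)\ge\Phi(\xi)+h(b-\xi)$ and
\begin{equation}\label{Phi}
\Phi(x)+\Phi(1/x)=\frac{(x-1)^2}x,\qquad\frac{(x-1)^2}{2\max(1,x)}\le\Phi(x)\le\frac{(x-1)^2}{2\min(1,x)}.
\end{equation}

\subsection*{Dissipation inequalities}
The first two lemmas cover the normal case and the shapes $k\ge1$. The last two cover $k<1$.

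\begin{lem}\label{L1}
Let $0\le\delta\le1$. For the lower half, $S=E[\eta^2/g]$ satisfies
$$\dot S/C_*\le-h(b-\xi)-\epsilon N-cS,$$
where $\epsilon=1/4$ if $\xi\ge1$ and $\delta\le1/2$, and $\epsilon=(5-4\delta)/100$ otherwise.
\end{lem}

\begin{proof}
Put $u=\eta/g$, so that $E[gu]=0$ and $E[gu^2]=-E[Zu]=S$. By \eqref{lagr} and $n=\tau p_*+\Delta$,
$$\dot S=2hv\,Eu-v\,Eu^2+(\lambda-2\lambda_*)S-D-2\int\Delta u.$$
Let $\varphi=u(\sigma\xi-g)/\sqrt\xi$. We have $E\varphi^2=vEu^2-2\sigma S+D/\xi$, together with
$$C-C_*=2E[gZu]+D,\qquad v+gz=(\sigma\xi-g)(\sigma-z)+\sigma\xi z+\sigma g.$$
Hence $T=-\dot S-C_*h(b-\xi)$ can be written as
\begin{equation}\label{T}
T=E\varphi^2-2h\sqrt\xi\,E[\varphi(\sigma-Z)]+C_*N+\Sigma S+2\int\Delta u,
\end{equation}
where $\Sigma=\sigma(2-\sigma)\xi+2\sigma\delta+C$.

To estimate the last integral, fix $\ell>1$ and put $A=\ell+\delta$, $B=1+\ell\delta$ and $x_1=A/B$. Note that $\delta x_1\le1$. Since $u=\varphi/\sqrt v+\sigma\eta/v$, Young's inequality, \eqref{hardy} and the substitution $z=\sigma x$ give
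$$2\int\Delta u\ge-\frac{E\varphi^2}\ell-\frac\sigma\xi\int\Delta(\sigma x)^2\frac{A-Bx}{n_*(\sigma x)}\,dx.$$
Here $\Delta^2\le S/4$, by the Cauchy--Schwarz inequality applied to
$$\Delta(z)=E[gu(1_{Z>z}-1/2)].$$
Suppose that $\theta\in[1,\sqrt2)$ satisfies $x_1\le2\theta-\theta^2\delta$ or, equivalently,
\begin{equation}\label{theta}
\ell(1-\theta\delta)^2\le2\theta-(1+\theta^2)\delta.
\end{equation}
Then $x/(1-\delta x)\le\theta^2/(x_1-x)$ on $(0,x_1)$. The left side is $-\frac d{dx}\log n_*(\sigma x)$, so that $n_*(\sigma x)\ge(1-x/x_1)^{\theta^2}$. Inserting these bounds in \eqref{T} and completing the square in $\varphi$, we obtain
\begin{equation}\label{T2}
T\ge C_*N\Big(1-\frac{Q}{1-1/\ell}\Big)+S\Big(\Sigma-\frac{\sigma A^2}{4\xi B(2-\theta^2)}\Big).
\end{equation}
Here, by Lemma \ref{sig},
$$Q=\frac{E(\sigma-Z)^2}{C_*}=1-\frac{2-\sigma}{\sigma-\delta}\le\bar Q:=\frac{0.508-0.02\delta}{1.254-0.51\delta}.$$
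It remains to choose $\ell$ and $\theta$ so that $\bar Q\le(1-\epsilon)(1-1/\ell)$ and the coefficient of $S$ in \eqref{T2} is bounded below by a positive constant.

Suppose first that $\xi\ge1$ and $\delta\le1/2$. Take $\ell=2.2+1.6\delta$ and $\theta=1.1$. Then \eqref{theta} holds because $\ell(1-1.1\delta)\le2.2$. The inequality $\bar Q\le\frac34(1-1/\ell)$ holds at $\delta=0$ and $\delta=1/2$, and hence in between, its left side being convex and its right side concave. Also $A^2/B\le(2.2+2.6\delta)(2.2-1.21\delta)$ and $C\ge1$, so that
$$\frac{A^2}{4B(2-\theta^2)}\le1.532+\delta<1.543+\delta\le2-\sigma+2\delta+\frac1\sigma\le\frac\Sigma\sigma.$$

In the other cases take $\ell=(7+5\delta)/4$ and $\theta=1$, for which \eqref{theta} is clear. The bound on $\bar Q$ follows from
\begin{multline*}
(0.95+0.04\delta)(3+5\delta)(1.254-0.51\delta)-(7+5\delta)(0.508-0.02\delta)\\
\ge0.01+2.25\delta-2.14\delta^2-0.11\delta^3>0.
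\end{multline*}
By \eqref{couple}, $v\ge\alpha/\beta$. Hence $\sigma\xi\ge1/\sigma_+\ge0.797$, and it suffices to show that
$$\sigma^2A^2<3.188\,B\,(2.594-0.797\sigma+2\sigma\delta).$$
After division by $\sigma^2$ the right side decreases in $\sigma\in(0,2)$, so we may put $\sigma=1.254+0.49\delta$. The right side then exceeds the left by at least $0.26-0.51\delta+2.9\delta^2$, which is positive.
\end{proof}

\begin{lem}\label{U1}
Let $0\le\delta\le1$. For the upper half, $S=\int H\Phi(g')$ satisfies
$$\dot S\le v_*\Phi(\xi)-C_*\Phi(b)+\tfrac12(C_*-1)\Phi(b)1_{b>1}.$$
\end{lem}

\begin{proof}
Put $\omega=-(H/p_*)'$ and $\kappa=\Gamma/n_*$. Direct computation gives
$$\omega n_*=E(Z-z)^++\lambda_*H,\qquad-(Hn/p_*)'=Hg+\omega n.$$
Since $p_*$ is log-concave, $H/p_*$ is nonincreasing and $E(Z-z)^+\le H$. As $\lambda_*\le0$, it follows that $0\le\omega\le1-\kappa$. With $A=\int Hg$, integration by parts yields
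$$\int\omega n_*=\frac{C_*}2+\lambda_*,\quad\int\omega n_*g'=A+\lambda_*,\quad\int\omega n=v_*-A,\quad\int\omega H=v_*-1.$$
Since also $\int\Gamma=C_*-1$, we have $A=C_*/2-\int\omega\Delta$ and $\int(1+\omega)\Gamma=C_*/2$.

Now $S=-\int H\log g'$, because $\int Hg'=\int H=1$. By \eqref{gdot}, the time derivative of $\log g'$ is $-\lambda-(n/p_*)'-(n/p_*)(\log g')'$. Integrating by parts, we find $\dot S=v_*\Phi(\xi)-J$, where
$$J=C-\int n-\int(Hg+\omega n)\log g'.$$
We use $\log g'\le\log\nu-1+g'/\nu$, with $\nu=b$ against $Hg$ and with $\nu=n/n_*$ against $\omega n$. Since $\int Hgg'=C/2$, this gives
$$\int(Hg+\omega n)\log g'\le A\log b+\int\omega n_*\Psi(n/n_*),\qquad\Psi(x)=x\log x-x+1.$$
Put $y=1-1/b$, so that $\log b=y+\Phi(1/b)$. From $D=C_*(b-1)-2\int\Delta$ we get
$$C-\int n-\frac{C_*}2\log b=C_*\Phi(b)+\frac D{2b}-y\int\Delta+\frac{C_*}2\Phi(1/b).$$
By \eqref{hardy}, it follows that $J\ge C_*\Phi(b)+\int\Gamma R$, where $u=\Delta/\Gamma\ge-1$ and
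$$R=\frac{u^2}{2b}-yu+(1+\omega)\Phi(1/b)+\omega u\log b-\frac\omega\kappa\Psi(1+\kappa u).$$
It suffices to prove that $R\ge-\frac12\Phi(b)1_{b>1}$.

Let $u\ge0$ and $b>1$. By the concavity of the logarithm,
$$\Psi(1+\kappa u)/\kappa\le u\log(1+u/2)\le u\log b+u^2/(2b)-yu.$$
Hence, by \eqref{Phi},
$$R\ge(1-\omega)\Big(\frac{u^2}{2b}-yu\Big)+\Phi(1/b)\ge-\frac{by^2}2+\Phi(1/b)\ge-\frac{\Phi(b)}2.$$

In the remaining cases we use $(\omega/\kappa)\Psi(1+\kappa u)\le\omega\kappa u^2\le\omega(1-\omega)u^2$. If $u\ge0$ and $b\le1$, then $R\ge0$ because $y\le\log b\le0$. If $-1\le u\le0$, then
$$R\ge\Big(\frac1{2b}-\omega(1-\omega)\Big)u^2-(1-\omega)yu+\Phi(1/b).$$
For $b\ge1$ this is nonnegative, since $-u\ge u^2$, $1/b+y=1$ and $\omega(1-\omega)\le\min(1/2,1-\omega)$. For $b\le1$ it is at least $\{(1-\omega)u-by\}^2/(2b)$, since $\Phi(1/b)\ge by^2/2$.
\end{proof}

When $\delta>1$, that is $k<1$, we write
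$$\iota=\int_0^1(ye^{1-y})^k\,dy\le1.$$
The substitution $y=e^{-\delta u}$ in the definition of $\sigma(\delta)$ gives $\sigma_-/\delta=1+k\iota$. Moreover $\sigma_+\le1$, and $e^x\ge1+x$ gives $(1+k)\iota\ge1+k/3$. Therefore
\begin{equation}\label{vt}
(1+k)\vartheta=\frac{k(1+k)\iota}{1+\sqrt k\,\sigma_+}\ge k\,\frac{1+k/3}{1+\sqrt k}\ge\frac{2k}3.
\end{equation}

\begin{lem}\label{L2}
Let $k<1$. For the lower half, $C_*\le4/3$ and $(C-C_*)^2\le2.22\sqrt k\,D$. Moreover,
$$\dot D/v_*\le-C_*h(b-\xi)-N1_{\xi\ge1}-\{1.36(1-k)+c\}D.$$
\end{lem}

\begin{proof}
The support of $Z$ is $[0,z_1]$ with $z_1=1+k\iota$. We have $v_*=z_1^2/k$, $\lambda_*=z_1/k$ and $C_*=z_1\iota$. As a function of $k\in[0,1]$, $\iota$ is convex and decreases from $1$ to $e-2$. Thus $0.718\le\iota\le1-0.28k$, and $W_*=C_*-1$ satisfies
$$W_*\le k(0.72-0.48k)\le\min(0.27,\,0.34\sqrt k).$$
Let $W=C-1$. By \eqref{couple}, $\lambda\ge\alpha/\beta-1-\beta W$. Since $\int z^3p\ge C^2$ and $\beta\le1/2$, formula \eqref{Cdot} gives
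$$\dot W\le1-W^2-2\lambda W\le1-2(\alpha/\beta-1)W.$$
As $W$ is bounded on the whole line and $\alpha/\beta\ge\sigma_-$, it follows that
$$W\le\frac1{2(\sigma_--1)}\le\frac{\sqrt k}{2(1-\sqrt k+0.718k)}\le0.77\sqrt k.$$
Since $g$ is increasing, $D\le W+W_*\le1.11\sqrt k$. From $C-C_*=E[\eta(g+Z-2)]$ we get $(C-C_*)^2\le2(W+W_*)D$, which proves the second claim.

Put $A=E[Z\eta]$. Then $A^2\le W_*D$, $C-C_*=2A+D$ and $E[g\eta]=A+D$. By \eqref{lagr},
$$-\dot D=2\{v_*(\xi-1)-2A-D\}(A+D)+2\lambda_*D+E[g\eta^2]+2\int\Delta\eta.$$
Since $\Gamma/n_*\le1-1/z_1$, the last term is at least $-\lambda_*(1-1/z_1)D$ by \eqref{hardy}. Next, $E[g\eta^2]\ge(A+D)^2$, and
$$2(2A+D)(A+D)-(A+D)^2=3A^2+4AD+D^2\le(W_*+2W-D)D.$$
Finally, $2(\xi-1)(A+D)=C_*h(b-\xi)+(\xi-1)D+CN$. Altogether,
$$-\frac{\dot D}{v_*}\ge C_*h(b-\xi)+\{(\xi-1)D+CN\}+\frac{z_1+1-k(W_*+2W-D)}{z_1^2}\,D.$$
The term in braces is at least $N1_{\xi\ge1}-D^2/4$. Since $1+0.7k\le z_1\le1+k$, the last fraction minus $D/4$ is at least
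$$\frac{2+0.7k-1.88k^{3/2}-(1-k)^2D/4}{(1+k)^2}\ge\frac{1.92+0.7k-1.88k^{3/2}}{(1+k)^2},$$
where we used $\sqrt k(1-k)^2\le0.287$. This exceeds $1.36(1-k)$. Indeed, by $k^{3/2}\le\frac38k+\frac23k^2$, the difference multiplied by $(1+k)^2$ is at least $0.56-1.365k+1.36k^3$, whose minimum on $[0,1]$ is larger than $0.03$.
\end{proof}

\begin{lem}\label{U2}
Let $k<1$, and let $C_0$ be the value of $C_*$ for the lower half. For the upper half, $S=\int p\log(p/p_*)$ satisfies
$$\dot S\le-(1+k)h(b-\xi)+\tfrac k2N1_{\xi\ge1}+(1-k)\sqrt{kC_0/6}\,(b_--1)^2.$$
\end{lem}

\begin{proof}
Both $zp$ and $zp_*$ are probability densities. Put $Y=1+\delta z/\sigma$ and
$$J=\int zp\log\frac p{p_*},\qquad u=\frac1k\int\frac{z(p-p_*)}Y.$$
Apply \eqref{euler} with $G=\log(p/p_*)$. Here $\dot G=\lambda-z+(v-\lambda z)(z-\lambda_*)/\tau$, and
$$v-\lambda z=\xi\tau+C_*(b-\xi)z,\qquad\frac{z-\lambda_*}\tau=\frac1{\sigma\delta}\Big(1+\frac{1-k}{kY}\Big).$$
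Using $E[Z(Z-\lambda_*)/\tau]=1$ and \eqref{loop}, we obtain
\begin{equation}\label{ent}
\dot S=\Phi(\xi)-J+k(1-k)\iota(\xi-b_-)u.
\end{equation}
Under $zp_*$, the variable $Y$ has density $k(1-1/y)(ye^{1-y})^k\le k(1-1/y)$ on $(1,\infty)$. Since $z/Y=(\sigma/\delta)(1-1/Y)$, we also have
$$ku\le\frac\sigma\delta\int\frac{p_*}Y=k\int_1^\infty y^{-2}(ye^{1-y})^kdy\le k,$$
that is, $u\le1$.

We bound $J$ by the variational inequality $J\ge\int\psi zp-\log\int e^\psi zp_*$. For $j\le3/2$,
$$\log\int e^{j/Y}zp_*-j\int\frac{zp_*}Y\le k\int_1^\infty\Big(1-\frac1y\Big)\Big(e^{j/y}-1-\frac jy\Big)dy\le\frac{kj^2}3.$$
Indeed, the middle integral divided by $j^2$ increases in $j$ and equals
$$\sum_{i\ge2}\frac{j^{i-2}}{i!\,i(i-1)},$$
which is less than $0.31$ at $j=3/2$. Hence $\psi_1=3u/(2Y)$ gives $J\ge\frac34ku^2$.

Next let $\Lambda(j)=\log\int e^{jz}zp_*$. Each exponential tilt of $zp_*$ has the form $z^ke^{-\chi(z)}$ with $\chi$ convex, because $z/Y$ is concave. A variable $U$ with such a density has $E[U\chi'(U)]=k+1$ and $E[U^2\chi'(U)]=(k+2)EU$. Chebyshev's association inequality with weight $U$ then gives $\Var U\le(EU)^2/(1+k)$. Thus $\Lambda''\le\Lambda'^2/(1+k)$, and by integration
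$$\Lambda(j)\le-(1+k)\log\Big(1-\frac{jC_*}{1+k}\Big)\qquad\text{for }jC_*<1+k.$$
Hence $\psi_2=(1+k)(1-1/b)z/C_*$ gives $J\ge(1+k)\Phi(b)$.

If $u(b-1)\ge0$, the functions $\psi_1$ and $\psi_2$ are monotone in opposite directions. Taking $\psi=\psi_1+\psi_2$ and using the association inequality again, we may then add the two bounds:
\begin{equation}\label{add}
J\ge(1+k)\Phi(b)+\tfrac34ku^2.
\end{equation}

Let $R=k(1-k)\iota(\xi-b_-)u+(1+k)\Phi(b)-J$. By \eqref{ent} and the convexity of $\Phi$, it suffices to show that
\begin{equation}\label{R}
R\le k\Phi(\xi)+\tfrac k2N1_{\xi\ge1}+(1-k)\sqrt{kC_0/6}\,(b_--1)^2.
\end{equation}
This is clear if $(\xi-b_-)u\le0$.

Suppose next that $u(b-1)\ge0$. We have
$$(1-k)\iota(\xi-1)u-u^2/2\le\Phi(\xi)+\tfrac12N1_{\xi\ge1}.$$
For $\xi\le2$ the left side is at most $(\xi-1)^2/2$, and \eqref{Phi} applies. For $\xi>2$ it is at most $\xi-3/2$, because $u\le1$, and we use $2\log\xi\le\xi+1/\xi-1$. Moreover,
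$$(1-k)\iota(1-b_-)u-u^2/4\le(1-k)^2(b_--1)^2.$$
Since $\sqrt k(1-k)<1/\sqrt6$, these inequalities and \eqref{add} give \eqref{R}.

In the remaining case, \eqref{loop} shows that $1,b,\xi,b_-$ form a monotone sequence. Hence $\Phi(b)\le\Phi(\xi)$ and $(b-1)^2+(\xi-b_-)^2\le(b_--1)^2$. Also $b\ge1/C_0$, so that $\Phi(b)\le C_0(b-1)^2/2$. For $\theta\in(0,1]$, a convex combination of the two bounds on $J$ gives
\begin{align*}
R&\le\theta(1+k)\Phi(b)+\frac{k(1-k)^2}{3\theta}(\xi-b_-)^2\\
&\le k\Phi(\xi)+\frac{\theta C_0}2(b-1)^2+\frac{k(1-k)^2}{3\theta}(\xi-b_-)^2.
\end{align*}
The choice $\theta=(1-k)\sqrt{2k/(3C_0)}$ proves \eqref{R}.
\end{proof}

\section{Proof of the characterization}

We first prove Theorem \ref{main}. The listed families satisfy \eqref{hyp}, and the existence and uniqueness of $k$ were noted after \eqref{level}. For the converse we may assume $\alpha\ge1/2$, replacing $X$ by $-X$ if necessary.

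If $\delta\le1$, let $S_-$ and $S_+$ be the functionals of Lemmas \ref{L1} and \ref{U1}. If $\delta>1$, let $S_-$ be the functional $D$ of Lemma \ref{L2}, and $S_+$ that of Lemma \ref{U2}. All of them are nonnegative. We claim that there are positive constants $a_-$ and $a_+$ such that
\begin{equation}\label{key}
a_-\dot S_-+a_+\dot S_+\le-cS_-.
\end{equation}

Let $\delta\le1$ and put $\gamma=\min(1,\,0.818+0.39\delta)$. For the upper half, $C_*\ge v_*$ and, since $\sigma_+\le\sqrt{\pi/2}$,
$$\frac{C_*+1}{2v_*}=\frac12+\frac\delta{2\sigma_+}+\frac1{2\sigma_+^2}\ge\gamma.$$
So Lemma \ref{U1} bounds $\dot S_+/\sigma_+^2$ by $\Phi(\xi)-\gamma\Phi(b_+)$, and by $\Phi(\xi)-\Phi(b_+)$ when $b_+\le1$. It follows that
\begin{equation}\label{up}
\dot S_+/\sigma_+^2\le-\gamma h(b_+-\xi)+\zeta N,\qquad\zeta=\begin{cases}1-\gamma&\text{if }\xi\ge1,\\(1-\gamma)^2/2&\text{if }\xi<1.\end{cases}
\end{equation}
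For $\xi\ge1$, this is due to convexity and to $\Phi(\xi)\le N$. For $\xi<1$ we have $h<0$, so that the case $b_+>1$ reduces to $b_+=1$. For $b_+\le1$ we use $\Phi(b_+)\ge\gamma hb_++\log(1-\gamma h)$, which gives
$$\Phi(\xi)-\Phi(b_+)+\gamma h(b_+-\xi)\le\Phi(\xi)-\gamma(\xi-1)-\log(1-\gamma h).$$
As a function of $\gamma\in[1/2,1]$, the right side vanishes with its derivative at $1$, and its second derivative is $h^2/(1-\gamma h)^2\le N$. This proves \eqref{up}.

Now multiply the inequality of Lemma \ref{L1} by $\gamma\vartheta$ and add \eqref{up}. The terms containing $h$ cancel by \eqref{loop}, so \eqref{key} holds provided that $\gamma\vartheta\epsilon\ge\zeta$. This is trivial if $\gamma=1$. Otherwise $\delta<1/2$. Since $\sigma_+\le\sqrt{\pi/2}\le\sigma_-$, we have $\vartheta\ge1-1.6\delta$, and thus
$$\gamma(1+\vartheta/4)\ge(0.818+0.39\delta)(1.25-0.4\delta)>1.$$
This settles the case $\xi\ge1$. For $\xi<1$ we have $\epsilon\ge0.03$, and the same inequality gives $\gamma\vartheta\epsilon\ge0.12(1-\gamma)\ge(1-\gamma)^2/2$.

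Let instead $\delta>1$. By Lemma \ref{L2}, the last term in Lemma \ref{U2} is at most
$$\frac{2.22}{\sqrt6}\,\frac{k(1-k)}{C_0}\,S_-\le\frac{2k}{3C_0}\,1.36(1-k)S_-.$$
Multiply the differential inequality of Lemma \ref{L2} by $(1+k)\vartheta/C_0$, which by \eqref{vt} is at least $2k/(3C_0)\ge k/2$. Adding the inequality of Lemma \ref{U2} and using \eqref{loop}, we obtain \eqref{key} again.

The times of the two halves are $r/\alpha$ and $-r/\beta$. Hence \eqref{key} says that the bounded function
$$\mathcal L(r)=\alpha a_-S_--\beta a_+S_+,\qquad r\in\mathbb R,$$
satisfies $d\mathcal L/dr\le-cS_-$. In particular $\int_{\mathbb R}S_-\,dr<\infty$. Since $S_+\ge0$, this implies $\mathcal L(-\infty)\le0$.

We next show that $S_+\to0$ as $r\to+\infty$. For the lower half and $j=2,3$, the Cauchy--Schwarz inequality and the moment bounds give $(Eg^j-EZ^j)^2\le KS_-$. These differences are thus square integrable and Lipschitz in $r$, and so they tend to $0$. By \eqref{Cdot} and \eqref{couple}, $\dot C_-$ is Lipschitz as well. As $C_-$ converges, $\dot C_-\to0$. Comparing \eqref{Cdot} with the same identity for the reference family, where $C_*>1$, we see that $\lambda_-$ tends to its reference value. Then so does $v_-=\lambda_-+C_-$, and so do $v_+$ and $\lambda_+$, by \eqref{couple}.

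The past of the upper half consists of the larger values of $r$. Therefore, as $r\to+\infty$, the coefficients of \eqref{char} for that half converge to $v_*$ and $\lambda_*$ uniformly over its whole past. The position of a point which entered a given time ago, and the density at that point, then converge to their reference values, uniformly for bounded ages. Thus $p\to p_*$ locally uniformly on $[0,\infty)$, whence $g(z)\to z$ and $g'(z)\to1$ for each $z$. By \eqref{dom}, \eqref{dom2} and dominated convergence, $S_+\to0$.

It follows that $\mathcal L(+\infty)\ge0\ge\mathcal L(-\infty)$. Being nonincreasing, $\mathcal L$ is constant, and so $S_-=0$ for almost every $r$. For these values the lower half has density $p_*$. Hence, on $I\cap(-\infty,m(t))$, the density of $\mu$ is the exponential of a strictly concave quadratic, with $\inf I=-\infty$, if $\delta=0$. If $\delta>0$, it is proportional to $(x-x_0)^{k-1}e^{jx}$ for some real $j$, with $x_0=\inf I>-\infty$. These expressions agree on overlapping intervals, and so they do not depend on $t$. By steepness they hold on the whole of $I$.

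Finally, $\sup I=\infty$. Otherwise $P_t$ would be a normal or gamma law conditioned on $X<\sup I$. Since its lower half is $p_*$, the mean of the unconditioned law would be $m(t)$, whereas conditioning strictly lowers the mean. This proves Theorem \ref{main}.

\medskip
As to Corollary \ref{cor}, condition (c) implies (b) by \eqref{moivre}, and (b) implies (a) with $n=1$ by the same formula. If (a) holds, Theorem \ref{main} applies to the steep family generated by the $n$-fold convolution of $\mu$. Its Laplace transform is $L^n$, and taking the $n$-th root gives (c).

\end{document}
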